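\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\A}{\mathbb A}
\newcommand{\B}{\mathbb B}
\newcommand{\E}{\mathbf E}
\newcommand{\Prob}{\mathbf P}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}

\title{Exact Feedback Capacity of Finite-Alphabet Channels with Input Memory at Low Noise or Weak Unit Memory, \& the Critical Noise Level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For any channel on a $q$-letter alphabet which depends on the last $L$ inputs and the last $M$ outputs, and which reproduces the current input with probability at least $1-\epsilon$, we maximize directed information exactly, provided $\epsilon$ is below an explicit level and the initial inputs and outputs agree. The optimal output process is Markov of order $J=\max\{L,M\}$. For time-invariant channels the feedback capacity is
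\[
C^{FB}=\log\lambda=\max I(A_{i-L}^i;B_i|B_{i-J}^{i-1}).
\]
The maximum is a finite-dimensional convex program, and $\lambda$ is the Perron root of a matrix obtained from a finite system of piecewise linear equations. For $M\le L$ the admissible noise level is $(1-o(1))q^{-(L+1)}$ as $q^L\to\infty$. This is asymptotically best possible: at level $(1+o(1))q^{-(L+1)}$ there are channels for which the convex program exceeds the capacity for every finite window of outputs.

For $L=1$ low noise is not needed: the convex program is also exact in a neighborhood of almost every memoryless channel whose optimal input uses as many letters as there are outputs. As an application, we give in closed form the feedback capacity of the binary channel with one crossover probability for repeated inputs and another for transitions, when both are at most $1/3$. For almost all such channels, no input distribution that depends only on the previous input and on a finite automaton driven by the outputs achieves capacity.
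\end{abstract}

\section{Introduction}
A channel with finite memory is described by finite alphabets $\A,\B$, integers $L,M\ge0$, and conditional distributions
\begin{equation}
\Prob_{B_i|B^{i-1},A^i}=Q_i(b_i|b_{i-M}^{i-1},a_{i-L}^i),\qquad i=0,\dots,n. \label{chan}
\end{equation}
Here $A^n=(A_0,\dots,A_n)$ is the input and $B^n$ is the output. Symbols with negative index form the initial data, which are fixed and known at both ends. A feedback code chooses $A_i$ as a function of a uniform message and of $B^{i-1}$, and decodes from $B^n$. Its rate is limited by directed information \cite{massey}, through
\begin{equation}
C_n=\sup_{\{\Prob_{A_i|A^{i-1},B^{i-1}}\}}I(A^n\to B^n),\qquad I(A^n\to B^n)=\sum_{i=0}^nI(A^i;B_i|B^{i-1}),\qquad C^{FB}=\lim_{n\to\infty}\frac{C_n}{n+1}. \label{ftfi}
\end{equation}
Following \cite{ckt}, we call $C_n$ the Finite Transmission Feedback Information (FTFI) capacity.

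Charalambous, Kourtellaris and Tzortzis \cite{ckt} seek a counterpart of Shannon's formula $\max I(A;B)$ for such channels. They show that it suffices to consider inputs of the form $\pi_i(a_i|a_{i-L}^{i-1},b^{i-1})$. When $L\ge1$, the resulting problem still involves the posterior distribution of $A_{i-L}^{i-1}$ given the entire output history. They contrast this with $L=0$, where the optimal output is Markov, and they leave closed-form expressions to future work.

For a time-invariant channel, the counterpart one would hope for is
\begin{equation}
C^{(J)}=\max I(A_{i-L}^i;B_i|B_{i-J}^{i-1}),\qquad J\ge M. \label{CJ}
\end{equation}
The maximum is over laws of $(A_{i-L}^i,B_{i-J}^i)$ which obey the channel law at time $i$, and under which $(A_{i-L+1}^{i},B_{i-J+1}^{i})$ and $(A_{i-L}^{i-1},B_{i-J}^{i-1})$ have the same distribution. It is known that $C^{FB}\le C^{(J)}$. Our objective is to find out when equality holds for channels with input memory.

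\subsection{Literature Review}
For $L=0$, finite-letter characterizations are given in \cite{chen-berger,kc}. For $L\ge1$, and more generally for unifilar channels, feedback capacity is the value of a dynamic program whose state is the posterior distribution \cite{ykt,tm,pcvw}. Exact solutions are known for particular channels and for families with few parameters. These include the trapdoor channel \cite{pcvw}, Ising channels \cite{ep,sr,asp} and input-constrained binary channels \cite{spk}. The closest to this paper is the formula of Sharov and Roth \cite{sr} for a one-parameter family of Ising channels, which reappears as a boundary case in Section~\ref{sec-bin}. No finite-letter entropic formula of the type considered in \cite{gbsp} covers all unifilar channels.

The bound $C^{FB}\le C^{(J)}$ is the $Q$-graph bound of Sabag, Permuter and Pfister \cite{spp} for the graph that records the last $J$ outputs, and its convex form is due to \cite{shp}. In those works tightness is proved by finding a graph-based encoder, under which the posterior takes finitely many values. The dual form of the bound appears in \cite{hsap}. Varshney \cite{varshney} uses it, together with Perron eigenvectors, to design channels for which a prescribed signaling scheme is optimal. We know of no earlier exact formula that holds on an open set of channels (\ref{chan}) with $L\ge1$.

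Three earlier ideas enter our proofs.
\begin{itemize}
\item Muroga \cite{muroga} computes the capacity of a square memoryless channel by making all inputs equally good. Thangaraj \cite{thangaraj} imposes similar conditions on Markov test distributions to obtain upper bounds.
\item Shannon \cite{shannon} expresses the capacity of noiseless channels through Perron roots.
\item Permuter, Asnani and Weissman \cite{paw}, and Zhang, Chen and Wang \cite{zcw}, invert a channel in order to induce a prescribed Markov output. They do so for $L=0$, to show that feedback is not needed.
\end{itemize}

\subsection{Channel Models: Motivation and Objectives}
Throughout, $L\ge1$ and $J=\max\{L,M\}$. We consider two classes of channels. Each has nonempty interior in the set of all channels with the given alphabets and memory.

{\bf $\epsilon$-Noisy Channels.} Here $\A=\B$ has $q\ge2$ letters, the initial data satisfy $a_{-L}^{-1}=b_{-L}^{-1}$, and
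\begin{equation}
Q_i(a_i|b_{i-M}^{i-1},a_{i-L}^i)\ge1-\epsilon\qquad\text{for all arguments}. \label{noisy}
\end{equation}
The probability and the type of an error may depend on the window of inputs and outputs in any way. An example is the hard-decision intersymbol interference channel $B_i=\operatorname{sign}(A_i+\sum_{k=1}^Lh_kA_{i-k}+\text{noise})$, with inputs $\pm1$, $\sum_k|h_k|<1$ and small independent noise.

{\bf Channels with Weak Unit Memory.} Here $L=1$, and each $Q_i$ is close to a memoryless channel $W$, which may be very noisy.

\subsection{Methodology \& Main Results}
The method separates the choice of the output distribution from the estimation of past inputs. We first compute a Markov output distribution by a backward recursion, in which the posterior is replaced by a nominal one. For $\epsilon$-noisy channels, the nominal posterior assumes that the last $L$ inputs were received correctly. This gives an upper bound. We then show that the encoder can induce exactly this output distribution, using only optimal letters, from every true posterior that occurs. The true posterior may take infinitely many values, but the encoder cancels its effect on the output.

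The main results are the following.
\begin{enumerate}
\item For $\epsilon$-noisy channels satisfying an explicit inequality, the optimal output is Markov of order $J$ and $C_n$ is the logarithm of a partition function (Theorem~\ref{thm-ftfi}). In the time-invariant case, $C^{FB}=C^{(J)}=\log\lambda$ (Theorem~\ref{thm-perron}).
\item The noise level up to which all channels with $M\le L$ have an exact formula (\ref{CJ}), for some window, is $(1+o(1))q^{-(L+1)}$ as $q^L\to\infty$ (Theorem~\ref{thm-crit}).
\item For $L=1$, $C^{FB}=C^{(J)}$ near every surjective memoryless channel with positive entries that satisfies a generic nondegeneracy condition (Theorem~\ref{thm-weak}).
\item For the symmetric binary channel with unit input memory and crossover probabilities at most $1/3$, the capacity is elementary. For almost all of these channels no graph-based encoder achieves it (Theorem~\ref{thm-bin}).
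\end{enumerate}
Section~\ref{sec-ach} gives the coding theorem.

\section{Variational Equality and Markov Test Distributions}
Logarithms are natural, $h$ is the binary entropy function, and $\osc f=\max f-\min f$. We write
\[
S_i=A_{i-L}^{i-1},\qquad Z_i=B_{i-J}^{i-1},
\]
and we denote the channel by $Q_i(b|s,z,a)$. The word $sa$ is obtained by appending $a$ to $s$ and deleting the oldest letter, and similarly for $zb$. The conditional law of $B_i$ given $B^{i-1}$ is $\Pi_i$.

{\bf Transmission Cost.} Lemma~\ref{lem-gap}, Theorem~\ref{thm-ftfi} and Lemma~\ref{lem-bounds} allow a cost $c_i(s,z,a)$, with the Lagrange multiplier absorbed. There, $C_n$ denotes the supremum of the pay-off $I(A^n\to B^n)-\sum_i\E c_i(S_i,Z_i,A_i)$. Elsewhere $c_i=0$. We put
\[
r_i(s,z,a)=-H\big(Q_i(\cdot|s,z,a)\big)-c_i(s,z,a).
\]

\begin{definition}[Test systems and fitting laws]
A \emph{test system} consists of positive kernels $V_i(b|z)$, $0\le i\le n$, and functions $v_i(s,z)$, $0\le i\le n+1$, such that
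\begin{equation}
v_i(s,z)=\max_aT_i(s,z,a),\qquad T_i(s,z,a)=r_i(s,z,a)+\sum_bQ_i(b|s,z,a)\big[v_{i+1}(sa,zb)-\log V_i(b|z)\big]. \label{bell}
\end{equation}
Given $i$, $z$ and a law $\mu$ on $\A^L$, a law $P(s,a)$ \emph{fits} $\mu$ if
\begin{itemize}
\item[(F1)] its first marginal is $\mu$;
\item[(F2)] it is supported on pairs with $T_i(s,z,a)=v_i(s,z)$;
\item[(F3)] $\sum_{s,a}P(s,a)Q_i(b|s,z,a)=V_i(b|z)$ for all $b$.
\end{itemize}
\end{definition}

The next lemma is the variational equality used in \cite{ckt}, combined with dynamic programming as in \cite{hsap}. A stationary form of (\ref{gap}) is \cite[Theorem 1]{varshney}.

\begin{lemma}[Verification]\label{lem-gap}
Fix a test system.

(a) For every input distribution,
\begin{align}
I(A^n\to B^n)-\sum_{i=0}^n\E c_i={}&v_0(s_0,z_0)-\E v_{n+1}(S_{n+1},Z_{n+1})\nonumber\\
&-\sum_{i=0}^n\E\big[v_i(S_i,Z_i)-T_i(S_i,Z_i,A_i)\big]-\sum_{i=0}^n\E D\big(\Pi_i\|V_i(\cdot|Z_i)\big). \label{gap}
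\end{align}

(b) Suppose that for some input, and for all $i$ and $b^{i-1}$, the conditional law of $(S_i,A_i)$ fits the posterior of $S_i$. Then both sums on the right of (\ref{gap}) vanish for this input. If also $v_{n+1}=0$, then $C_n=v_0(s_0,z_0)$, and every maximizing input has $\Pi_i=V_i(\cdot|Z_i)$.
\end{lemma}
\begin{proof}
We have
\[
I(A^i;B_i|B^{i-1})-\E c_i=H(B_i|B^{i-1})+\E r_i=\E\big[r_i-\log V_i(B_i|Z_i)\big]-\E D\big(\Pi_i\|V_i(\cdot|Z_i)\big).
\]
The first term on the right equals $\E T_i-\E v_{i+1}(S_{i+1},Z_{i+1})$. Summing over $i$ gives (a). The terms of both sums are nonnegative for every input, and they vanish under (F2) and (F3). This gives (b).
\end{proof}

Such an input is built forward in time. If $P$ fits the posterior $\mu$ at $b^{i-1}$, we set $\pi_i(a|s,b^{i-1})=P(s,a)/\mu(s)$. The issue is whether fitting laws continue to exist.

\begin{lemma}[Comparison with the finite-letter expression]\label{lem-fl}
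For a time-invariant channel without cost, $\limsup_nC_n/(n+1)\le C^{(J)}$. Moreover, every test system satisfies $(n+1)C^{(J)}\le\max_{s,z}\{v_0(s,z)-v_{n+1}(s,z)\}$.
\end{lemma}
\begin{proof}
We have $I(A^i;B_i|B^{i-1})\le H(B_i|Z_i)+\E r=I(S_i,A_i;B_i|Z_i)$, which is continuous and concave in the law of $(S_i,Z_i,A_i)$. The average of these laws over $i$ violates the stationarity constraint in (\ref{CJ}) by $O(1/n)$. Passing to a convergent subsequence proves the first claim.

If $(S,Z,A,B)$ is feasible for (\ref{CJ}), then (\ref{bell}) and stationarity give, for each $i$,
\[
I(S,A;B|Z)\le\E[r-\log V_i(B|Z)]\le\E\big[v_i(S,Z)-v_{i+1}(SA,ZB)\big]=\E\big[v_i(S,Z)-v_{i+1}(S,Z)\big].
\]
Summing over $i$ proves the second claim.
\end{proof}

\section{Characterization of FTFI Capacity and Feedback Capacity at Low Noise}
In this section the channel is $\epsilon$-noisy with $\epsilon<1/2$. Let $\hat z$ denote the last $L$ letters of $z$. A pair $(s,z)$ is \emph{synchronized} if $s=\hat z$. The initial pair is synchronized by assumption.

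\subsection{FTFI Capacity}
Let $\hat Q_{i,z}$ be the $q\times q$ matrix with entries $Q_i(b|\hat z,z,a)$, with rows indexed by $a$. By (\ref{noisy}), $\|\hat Q_{i,z}x\|_\infty\ge(1-2\epsilon)\|x\|_\infty$, so this matrix is invertible.

Starting from $\delta_{n+1}=0$, define $\phi_i(z,b)$ and $\delta_i(s,z)$ backward in time by
\begin{align}
0&=r_i(\hat z,z,a)+\sum_bQ_i(b|\hat z,z,a)\big[\delta_{i+1}(\hat za,zb)-\phi_i(z,b)\big]\qquad\text{for all }a, \label{R1}\\
\delta_i(s,z)&=\max_a\Big\{r_i(s,z,a)+\sum_bQ_i(b|s,z,a)\big[\delta_{i+1}(sa,zb)-\phi_i(z,b)\big]\Big\}. \label{R2}
\end{align}
Equation (\ref{R1}) is a linear system for $\phi_i(z,\cdot)$ with matrix $\hat Q_{i,z}$. It says that at a synchronized pair $\delta_i=0$ and every letter attains the maximum in (\ref{R2}). Let $\alpha_i(s,z)$ be any maximizer in (\ref{R2}). Finally, starting from $u_{n+1}=1$, put
\begin{equation}
u_i(z)=\sum_be^{\phi_i(z,b)}u_{i+1}(zb),\qquad V_i(b|z)=\frac{e^{\phi_i(z,b)}u_{i+1}(zb)}{u_i(z)},\qquad\theta=\min_{i,z,b}V_i(b|z). \label{R3}
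\end{equation}

\begin{theorem}[FTFI capacity of $\epsilon$-noisy channels]\label{thm-ftfi}
Consider an $\epsilon$-noisy channel, possibly time-varying and with cost, and suppose that
\begin{equation}
\epsilon\le\theta^{L+1}. \label{cond}
\end{equation}
Then the following hold.

(a) $C_n=\log u_0(z_0)=\log\sum_{b^n}\exp\big\{\sum_{i=0}^n\phi_i(b_{i-J}^{i-1},b_i)\big\}$.

(b) Under every maximizing input, the output is Markov of order $J$, with kernels $V_i$.

(c) The following input is maximizing. Let $\mu$ be the posterior of $S_i$ given $b^{i-1}$. At an unsynchronized pair $(s,z)$, send $\alpha_i(s,z)$. At the synchronized pair, send $a$ with probability $m(a)/\mu(\hat z)$, where $m$ is the solution of
\begin{equation}
\sum_am(a)Q_i(b|\hat z,z,a)=V_i(b|z)-\sum_{s\ne\hat z}\mu(s)Q_i\big(b|s,z,\alpha_i(s,z)\big),\qquad b\in\B. \label{msys}
\end{equation}
\end{theorem}
\begin{proof}
Put $v_i(s,z)=\delta_i(s,z)+\log u_i(z)$. By (\ref{R3}), $T_i(s,z,a)$ equals $\log u_i(z)$ plus the expression in braces in (\ref{R2}). So $(V_i,v_i)$ is a test system with $v_{n+1}=0$.

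The rule in (c) satisfies (F2) by construction and (F3) by (\ref{msys}). Summing (\ref{msys}) over $b$ gives $\sum_am(a)=\mu(\hat z)$, which is (F1). By Lemma~\ref{lem-gap}, it remains to prove that $m\ge0$ after every output history.

Let $\beta=\epsilon/(1-\epsilon)$. We show by induction on $i$ that the rule is well defined before time $i$ and that, for all $b^{i-1}$,
\begin{equation}
\Prob\{A_{i-k}\ne B_{i-k}\,|\,b^{i-1}\}\le\beta(1-\theta)\theta^{-k},\qquad k=1,\dots,L. \label{inv}
\end{equation}
At $i=0$ these probabilities are zero. Assume (\ref{inv}) at time $i$.

{\it Step 1: Nonnegativity.} Let $\nu=1-\mu(\hat z)$. Summing (\ref{inv}) over $k$ gives $\nu\le\beta(\theta^{-L}-1)$. By (\ref{cond}),
\[
\nu+(1-\nu)\epsilon=\epsilon+(1-\epsilon)\nu\le\epsilon\theta^{-L}\le\theta .
\]
Thus $\nu<1$, and the right side of (\ref{msys}) is at least $\theta-\nu\ge(1-\nu)\epsilon$. It therefore equals $(1-\nu)p(b)$, where $p$ is a probability vector with $p(b)\ge\epsilon$ for all $b$.

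Every probability vector $x$ satisfies $(x\hat Q_{i,z})(b)\le x(b)+\epsilon$. Hence $x\mapsto x+p-x\hat Q_{i,z}$ maps the probability simplex into itself, and it has a fixed point $x$. Then $x\hat Q_{i,z}=p$, so $m=(1-\nu)x\ge0$.

{\it Step 2: Propagation.} Given $b^{i-1}$, the output $b$ has probability $V_i(b|z)\ge\theta$. Conditioning on it multiplies the probability of any event by at most $1/\theta$. This gives (\ref{inv}) at time $i+1$ for $k\ge2$. For $k=1$, note that $Q_i(b|s,z,a)\le\beta Q_i(a|s,z,a)$ whenever $a\ne b$. Therefore
\[
\Prob\{A_i\ne b,\ B_i=b\,|\,b^{i-1}\}\le\beta\,\Prob\{A_i=B_i\ne b\,|\,b^{i-1}\}\le\beta\big(1-V_i(b|z)\big).
\]
Dividing by $V_i(b|z)$ gives the bound $\beta(1-\theta)/\theta$, and the induction is complete.
\end{proof}

\begin{remark}[Separation]
The capacity and the optimal output distribution are found from (\ref{R1})--(\ref{R3}), where no posterior appears. The posterior enters only through the right side of the linear system (\ref{msys}). This is a finite-alphabet analog of the separation between control and estimation established in \cite{ckt} for Gaussian channels.
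\end{remark}

\subsection{Explicit Conditions and the Per Unit Time Limit}
Since $\theta\le1/2$, condition (\ref{cond}) requires $\epsilon\le2^{-(L+1)}$. We assume this throughout the subsection. Let $\eta\ge\osc r_i$ for all $i$. Without cost, Fano's inequality allows $\eta=h(\epsilon)+\epsilon\log(q-1)$. Define
\begin{equation}
\zeta=(1-\epsilon)^{-L}-1,\qquad\omega=\frac{\eta(1+\zeta)}{1-2\epsilon-\zeta}. \label{omega}
\end{equation}
As $L\epsilon\le1/4$, we have $\zeta\le1/3<1-2\epsilon$ and $\omega\le8\eta$.

\begin{lemma}[Bounds independent of the horizon]\label{lem-bounds}
Let $\epsilon\le2^{-(L+1)}$.

(a) On functions that vanish at synchronized pairs, the map $\delta_{i+1}\mapsto\delta_i$ defined by (\ref{R1}), (\ref{R2}) is a contraction in a weighted maximum norm.

(b) The functions $\delta_i$ are bounded uniformly in $i$ and $n$, and $\osc\phi_i\le\omega$, $\osc\log u_i\le J\omega$, $\theta\ge(1+(q-1)e^{(J+1)\omega})^{-1}$. In particular, (\ref{cond}) holds for every $n$ if
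\begin{equation}
\epsilon\big(1+(q-1)e^{(J+1)\omega}\big)^{L+1}\le1. \label{apriori}
\end{equation}
\end{lemma}
\begin{proof}
Let $k(s,z)$ be $L$ minus the length of the longest common suffix of $s$ and $\hat z$. It vanishes exactly at synchronized pairs. A correct transmission replaces $k$ by $\max\{k-1,0\}$, and an error replaces it by $L$. The weights $\tau_k=(1-\epsilon)^{-L}\sum_{j=0}^{k-1}(1-\epsilon)^j$ are increasing, and
\[
\tau_0=0,\qquad\epsilon\tau_L=\zeta,\qquad(1-\epsilon)\tau_{k-1}+\epsilon\tau_L=\tau_k-1\quad(1\le k\le L).
\]
Let $\|\delta\|$ be the maximum of $|\delta(s,z)|/\tau_{k(s,z)}$ over unsynchronized pairs.

Adding a constant to $r_i$ adds the same constant to $\phi_i$ and does not change $\delta_i$. So we may assume $|r_i|\le\eta/2$. Then (\ref{R1}) and (\ref{R2}) give
\begin{equation}
\|\phi_i\|_\infty\le\frac{\eta/2+\zeta\|\delta_{i+1}\|}{1-2\epsilon},\qquad|\delta_i(s,z)|\le\frac\eta2+\|\phi_i\|_\infty+(\tau_k-1)\|\delta_{i+1}\|\quad\text{if }k=k(s,z)\ge1. \label{est}
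\end{equation}
The same inequalities hold with $\eta=0$ for the differences of the functions obtained from two choices of $\delta_{i+1}$. This proves (a), with modulus $1-\big(1-\zeta/(1-2\epsilon)\big)/\tau_L<1$.

By (\ref{est}) and (\ref{omega}), $\|\delta_{i+1}\|\le(\eta+\omega)/2$ implies $\|\phi_i\|_\infty\le\omega/2$ and $\|\delta_i\|\le(\eta+\omega)/2$. This proves the first two claims of (b). Next, $u_i(z)$ is a sum over $b_i^n$ of products of factors $e^{\phi_j}$, and only the first $J$ factors depend on $z$. So $\osc\log u_i\le J\omega$. Hence $V_i(b'|z)/V_i(b|z)\le e^{(J+1)\omega}$ for all $b,b'$, which gives the bound on $\theta$.
\end{proof}

Now let the channel be time-invariant. By Lemma~\ref{lem-bounds}(a), equations (\ref{R1}), (\ref{R2}) have a unique solution $(\phi,\delta)$ that does not depend on $i$. Define a matrix on $\B^J$ by
\begin{equation}
\Phi(z,zb)=e^{\phi(z,b)},\qquad\text{all other entries being zero}. \label{Phi}
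\end{equation}
All entries of $\Phi^J$ are positive. Let $\lambda$ be the Perron root of $\Phi$, let $u>0$ satisfy $\Phi u=\lambda u$, and put
\[
V(b|z)=\frac{e^{\phi(z,b)}u(zb)}{\lambda u(z)}.
\]

\begin{theorem}[Feedback capacity as a Perron root]\label{thm-perron}
Consider a time-invariant $\epsilon$-noisy channel without cost, with $\epsilon\le2^{-(L+1)}$. Suppose that $\epsilon\le\min_{z,b}V(b|z)^{L+1}$, which is the case whenever (\ref{apriori}) holds. Then $C_n=(n+1)\log\lambda+O(1)$, and
\[
C^{FB}=\log\lambda=C^{(J)}.
\]
This rate is attained by an input whose output is Markov of order $J$ with kernel $V$.
\end{theorem}
\begin{proof}
The kernel $V$ and the functions
\begin{equation}
v_i(s,z)=\delta(s,z)+\log u(z)+(n+1-i)\log\lambda \label{stat}
\end{equation}
form a test system, in which every letter is a maximizer at synchronized pairs. Steps 1 and 2 in the proof of Theorem~\ref{thm-ftfi} apply unchanged and produce an input with fitting laws. By (\ref{gap}), this input attains $(n+1)\log\lambda+O(1)$, and no input does better. Lemma~\ref{lem-fl} gives $\log\lambda\le C^{(J)}\le\log\lambda$.

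The fixed point $\delta$ lies in the invariant ball found in the proof of Lemma~\ref{lem-bounds}, so $\osc\phi\le\omega$. From $u=\lambda^{-J}\Phi^Ju$ we get $\osc\log u\le J\omega$. Hence $V$ satisfies the lower bound of Lemma~\ref{lem-bounds}(b), and (\ref{apriori}) is sufficient.
\end{proof}

\begin{remark}[Special cases and numerical range]
(a) For a memoryless channel $\delta=0$ and $\lambda=\sum_be^{\phi(b)}$, which is Muroga's formula \cite{muroga}. In general, the channel has the capacity of a noiseless channel in which the transition $z\to zb$ has weight $e^{\phi(z,b)}$.

(b) For binary alphabets and $M\le L$, substitution shows that (\ref{apriori}) holds for $(L,\epsilon)=(1,\frac1{12})$, $(2,\frac1{26})$, $(3,\frac1{50})$ and $(4,\frac1{100})$. The theorems cover every binary channel with these memories and error probabilities.
\end{remark}

\subsection{The Critical Noise Level}
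The level allowed by (\ref{apriori}) decays exponentially in $L$. We now show that this is the true threshold for formula (\ref{CJ}), including the leading constant, even if longer windows are allowed.

\begin{theorem}[Critical noise level]\label{thm-crit}
Let $0<\gamma<1$. Whenever $q^L$ is sufficiently large, the following hold for time-invariant channels without cost.

(a) Every $(1-\gamma)q^{-(L+1)}$-noisy channel with $M\le L$ satisfies $C^{FB}=\log\lambda=C^{(L)}$.

(b) Some $(1+\gamma)q^{-(L+1)}$-noisy channel with $M=L$ satisfies $C^{FB}<C^{(J')}$ for every $J'\ge L$.
\end{theorem}
\begin{proof}
Put $K=L+1$ and $X=q^K$, so that $K\le\log_2X$.

(a) Here $J+1=K$ and $\omega\le8\eta=O(X^{-1}\log X)$. The left side of (\ref{apriori}) is at most $(1-\gamma)e^{K^2\omega}$, and $K^2\omega\to0$ as $X\to\infty$. So Theorem~\ref{thm-perron} applies.

(b) {\it Step 1: The channel.} Let $\A=\B=\{0,\dots,q-1\}$ and $\epsilon'=(1+\gamma)/X$. We choose $\epsilon<\epsilon'$ in Step 2. Call time $i$ \emph{bad} if, for some $1\le k\le L$, we have $a_{i-k}\ne0$ and $b_{i-k}=\dots=b_{i-1}=0$. Otherwise call it \emph{good}. The input $0$ is always received correctly. A nonzero input is received as $0$ with probability $\epsilon$ at good times and $\epsilon'$ at bad times, and otherwise it is received correctly.

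{\it Step 2: The parameters.} For $0<\epsilon<1$, let $\rho>0$ be the unique root of
\begin{equation}
(q-1)\sum_{j=1}^Ke^{-\rho j}=e^{\rho K\epsilon/(1-\epsilon)}, \label{rho}
\end{equation}
and put
\[
\sigma=\rho K+\log\epsilon,\qquad\chi=\frac{h(\epsilon)+\sigma}{1-\epsilon}.
\]
These are continuous functions of $\epsilon$. The left side of (\ref{rho}) decreases in $\rho$ and the right side increases. Comparing them at $\rho=-\log y$, where $y=\epsilon^{1/K}$, shows that $\sigma$ has the sign of
\[
\frac{(q-1)y}{1-y}-e^{h(\epsilon)/(1-\epsilon)}.
\]
At $\epsilon=1/X$ the first term is $1$, so $\sigma<0$. At $\epsilon=\epsilon'$ the first term exceeds $qy=(1+\gamma)^{1/K}$. Since $Kh(\epsilon')\to0$, we have $\sigma>0$ there for large $X$.

Let $\epsilon_*$ be the largest zero of $\sigma$ in $(1/X,\epsilon')$. The function $h(t)/(1-t)$ is strictly increasing. Hence we can fix $\epsilon$ slightly above $\epsilon_*$ so that
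\begin{equation}
\sigma>0,\qquad\chi(1-\epsilon')\le h(\epsilon'). \label{par}
\end{equation}

{\it Step 3: The upper bound.} Cut the output after each nonzero letter. This divides it into blocks, the last of which may be unfinished. Let $V$ be the output law with independent blocks, in which a block of length $j+Km$ ($1\le j\le K$, $m\ge0$) ending in a given letter $b\ne0$ has probability
\[
p(j,b)\,(1-\epsilon)\epsilon^m,\qquad p(j,b)=e^{-\rho j-\rho K\epsilon/(1-\epsilon)}.
\]
By (\ref{rho}), $p$ is a probability distribution. For a finished block of length $l$, the negative logarithm of its probability equals $\rho l-\sigma\lceil l/K\rceil+\chi$. For an unfinished block of length $l$ it equals $\rho l-\sigma\lceil l/K\rceil+O(1)$. Consequently, uniformly in $n$ and $b^n$,
\[
-\log V(b^n)=(n+1)\rho+\chi N-\sigma R+O(1),
\]
where $N$ is the number of nonzero outputs and $R$ is the sum of $\lceil l/K\rceil$ over all blocks.

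Let $G$ and $G'$ count the nonzero inputs at good and at bad times. Within a block, nonzero inputs at good times are at least $K$ apart, so $G\le R$. Moreover $\E N=(1-\epsilon)\E G+(1-\epsilon')\E G'$. For every input distribution, therefore,
\begin{align}
I(A^n\to B^n)&\le-\E\log V(B^n)-h(\epsilon)\E G-h(\epsilon')\E G'\nonumber\\
&=(n+1)\rho-\sigma\E(R-G)-\big[h(\epsilon')-\chi(1-\epsilon')\big]\E G'+O(1). \label{ub}
\end{align}
By (\ref{par}), this is at most $(n+1)\rho+O(1)$.

{\it Step 4: An optimal input.} At the start of each block, draw $(j,b)$ from $p$. Send $b$ at positions $j,j+K,j+2K,\dots$ of the block until it is received, and send $0$ elsewhere. The output law is $V$, so (\ref{ub}) holds with equality. Also $G'=0$ and $R-G\le1$. Hence $C^{FB}=\rho$.

{\it Step 5: No window is exact.} Let $t_i$ be the position of time $i$ in its block, modulo $K$. Under $V$, the law of $B_i$ given the past depends only on $t_i$. It does depend on $t_i$. Otherwise the block length would be geometric; comparing lengths $1$, $2$ and $K+1$ would then give $\epsilon=e^{-\rho K}$, that is, $\sigma=0$.

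The input of Step 4 is generated by a finite Markov chain. Take its stationary version and let $Z=B_{i-J'}^{i-1}$. The law of $(S_i,Z,A_i,B_i)$ is feasible for $C^{(J')}$, and $\rho=H(B_i|t_i,Z)+\E r$. Therefore
\[
C^{(J')}-\rho\ge H(B_i|Z)-H(B_i|t_i,Z)=I(B_i;t_i|Z).
\]
The last quantity is positive, because every value of $t_i$ occurs with positive probability together with $Z=(0,\dots,0)$.
\end{proof}

\begin{remark}[Comments on Theorem~\ref{thm-crit}]
The input in Step 4 is a retransmission strategy, in the spirit of those in \cite{schalkwijk,tab}. Part (b) excludes windows of past outputs only. It does not exclude other finite automata, and in this example a counter modulo $K$ suffices.
\end{remark}

\section{Channels with Weak Unit Memory}
In this section $L=1$, there is no cost, and $q=|\B|\ge2$. Let $W(b|a)$ be a memoryless channel with positive entries, capacity $C_W$ and optimal output distribution $V^*$. Let $\A^*=\{a:D(W(\cdot|a)\|V^*)=C_W\}$. We assume the following.

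{\bf (W1) Surjectivity} \cite{zcw}. The set $\A^*$ has $q$ letters, the corresponding rows of $W$ are linearly independent, and the optimal input distribution $P^*$ is positive on $\A^*$.

{\bf (W2) Nondegeneracy.} Let $\mu^b(a)=P^*(a)W(b|a)/V^*(b)$. Then $\mu^b(E)\ne P^*(F)$ for all $b$ and all $E,F\subseteq\A^*$, except when $E=F=\emptyset$ or $E=F=\A^*$.

Both conditions hold for every binary symmetric channel with crossover probability in $(0,1/2)$.

\begin{remark}[Almost every surjective channel is nondegenerate]
It suffices to consider the $q\times q$ submatrix on $\A^*$. Let $\Omega$ be the set of invertible stochastic $q\times q$ matrices with positive entries, and let $\mathbf H$ be the vector of row entropies. Muroga's expressions $V^*\propto\exp(-W^{-1}\mathbf H)$ and $P^*=V^*W^{-1}$ are analytic on $\Omega$, and they are the optimal distributions under (W1).

The rows of $W$ are the vertices of a simplex inside an open convex set. Such a simplex can be shrunk and then deformed freely, so $\Omega$ has two components, given by the sign of the determinant. Each component contains $q$-ary symmetric channels with small crossover probability and permuted rows. Along this family $P^*$ is uniform, while $\mu^b(E)$ varies for every nonempty proper subset $E$. So none of the equalities excluded by (W2) holds identically on a component, and each defines a null set.
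\end{remark}

{\bf The Backward Recursion.} Define nominal posteriors as follows. For $i\ge1$, let $\bar\mu_{i,z}=\mu^b$, where $b$ is the last letter of $z$. Let $\bar\mu_{0,z}$ be the point mass at $s_0$. Start from $v_{n+1}=0$. Given $v_{i+1}$ and $z$, let $\bar P_{i,z}$ maximize
\begin{equation}
H\Big(\sum_{s,a}P(s,a)Q_i(\cdot|s,z,a)\Big)+\sum_{s,a}P(s,a)\Big[r_i(s,z,a)+\sum_bQ_i(b|s,z,a)v_{i+1}(a,zb)\Big] \label{nom}
\end{equation}
over laws $P$ with first marginal $\bar\mu_{i,z}$. Let $V_i(\cdot|z)$ be the resulting output distribution, and define $v_i$ by (\ref{bell}).

\begin{theorem}[Weak unit memory]\label{thm-weak}
Let $W$ have positive entries and satisfy (W1), (W2), and let $M\ge0$. There is $\varrho>0$, depending only on $W$ and $M$, such that the following hold for all initial data and all channels with $L=1$ and $|Q_i(b|s,z,a)-W(b|a)|\le\varrho$.

(a) For every $n$, $C_n=v_0(s_0,z_0)$. Under every maximizing input, the output is Markov of order $J$ with kernels $V_i$.

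(b) If the channel is time-invariant, then $C^{FB}=C^{(J)}$.
\end{theorem}
\begin{proof}
Take $\varrho$ small enough that all $Q_i$ are positive. By strict concavity of entropy, all maximizers of (\ref{nom}) have the same output distribution. By the maximum theorem, this distribution is continuous in $(Q_i,v_{i+1})$. The derivative of (\ref{nom}) with respect to $P(s,a)$ at a maximizer is $T_i(s,z,a)-1$. Hence $\bar P_{i,z}$ fits $\bar\mu_{i,z}$.

Below, $o(1)$ refers to $\varrho\to0$, uniformly in $n$, $i$, $z$ and the channel.

{\it Step 1: The functions $v_i$ are almost constant.} The operator $v_{i+1}\mapsto v_i$ is continuous in $(Q_i,v_{i+1})$ and commutes with the addition of constants.

Suppose first that $Q_i=W$. Then (\ref{nom}) depends on $P$ only through its second marginal, so the nominal posterior is irrelevant, and $v_i$ does not depend on $s$. If $v_{i+1}$ depends on $z$ only through its last $k\ge1$ letters, then $v_i$ depends only on the last $k-1$. Thus $J$ steps of the recursion turn any function into a constant, and constants remain constant.

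The set $\{v:\osc v\le1\}$ is compact modulo constants. By uniform continuity, $J$ steps with kernels within $\varrho$ of $W$ map this set to functions of oscillation $o(1)$. Fewer than $J$ steps map $v_{n+1}=0$ to functions of oscillation $o(1)$. Induction in steps of $J$ gives $\osc v_i=o(1)$ for all $i$.

It follows that $V_i(\cdot|z)=V^*+o(1)$. Also $T_i(s,z,a)=D(W(\cdot|a)\|V^*)+o(1)$, up to a constant depending on $i$. So for small $\varrho$ all maximizers in (\ref{bell}) lie in $\A^*$.

{\it Step 2: Posteriors are almost nominal.} Let $P$ be any law satisfying (F2) and (F3), whatever its first marginal. Its second marginal $p$ is supported on $\A^*$ and satisfies $pW=V^*+o(1)$. By (W1), $p=P^*+o(1)$. After the output $b$, the posterior
\[
\mu'(a)=\sum_sP(s,a)Q_i(b|s,z,a)\big/V_i(b|z)
\]
is therefore supported on $\A^*$ and equals $\mu^b+o(1)$. This bound does not involve the previous posterior, so errors do not accumulate.

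{\it Step 3: Almost nominal posteriors can be fitted.} Let $i\ge1$, and let $\gamma>0$ be the least of the differences $|\mu^b(E)-P^*(F)|$ in (W2). Consider the bipartite graph on two copies of $\A^*$ whose edges are the pairs with $\bar P_{i,z}(s,a)\ge\gamma/(2q^2)$. Let $p$ be the second marginal of $\bar P_{i,z}$. A component with vertex sets $E,F$ satisfies
\[
|\bar\mu_{i,z}(E)-p(F)|=|\bar P_{i,z}(E\times F^c)-\bar P_{i,z}(E^c\times F)|\le\gamma/2.
\]
Since $p=P^*+o(1)$, (W2) forces $E=F=\A^*$ for small $\varrho$. The graph thus contains a spanning tree, which has $2q-1$ edges.

Let $\Lambda$ map a real function $x(s,a)$ on the edges of this tree to the pair
\[
\Big(\sum_ax(\cdot,a),\ \sum_{s,a}x(s,a)Q_i(\cdot|s,z,a)\Big).
\]
The two components have equal sums, so $\Lambda$ takes values in a fixed space of dimension $2q-1$. If $Q_i=W$ and $\Lambda x=0$, then both marginals of $x$ vanish by (W1), and removing leaves one at a time gives $x=0$. There are finitely many trees. Hence, for small $\varrho$, $\Lambda$ is invertible and its inverse is uniformly bounded.

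If a law $\mu$ is supported on $\A^*$ and $\mu=\bar\mu_{i,z}+o(1)$, put
\[
P=\bar P_{i,z}+\Lambda^{-1}(\mu-\bar\mu_{i,z},0).
\]
The correction is $o(1)$, and it is supported on edges of mass at least $\gamma/(2q^2)$. So $P\ge0$ for small $\varrho$, and $P$ fits $\mu$.

At time $0$, the law $\bar P_{0,z_0}$ fits the true posterior. Steps 2 and 3 then supply fitting laws at all later times, and Lemma~\ref{lem-gap} gives (a). By Lemma~\ref{lem-fl} and Step 1, $(n+1)C^{(J)}\le\max v_0\le C_n+1$. Together with the first claim of Lemma~\ref{lem-fl}, this gives (b).
\end{proof}

\section{Application to the Binary Channel with Unit Input Memory}\label{sec-bin}
Let $\A=\B=\{0,1\}$ and $a_{-1}=b_{-1}$. The input $a_i$ is flipped with probability $p_0$ if $a_i=a_{i-1}$, and with probability $p_1$ if $a_i\ne a_{i-1}$. Hard decisions on a two-tap intersymbol interference channel with symmetric noise give a channel of this form.

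Complementing the inputs and outputs at odd times interchanges $p_0$ and $p_1$. We therefore consider $0\le p_0\le p_1<1/2$, and define
\[
\ell=\frac{h(p_1)-h(p_0)}{1-p_0-p_1+(p_1-p_0)(1-2p_0)},\qquad\theta=\frac1{1+e^\ell}\le\frac12 .
\]

\begin{theorem}[Closed form and memory of optimal inputs]\label{thm-bin}
(a) Suppose that
\begin{equation}
p_0(1-p_0)\le\theta^2,\qquad p_1(1-2p_0)\le(1-\theta)(1-p_0-p_1). \label{bincond}
\end{equation}
Then
\begin{equation}
C^{FB}=C^{(1)}=\log(1+e^{-\ell})+2p_0(1-p_0)\ell-h(p_0). \label{bincap}
\end{equation}

(b) Conditions (\ref{bincond}) hold whenever $0\le p_0\le p_1\le1/3$.

(c) For almost every $(p_0,p_1)$ with $0<p_0<p_1<1/3$, the rate (\ref{bincap}) is not attained by any input $\pi(a_i|a_{i-1},g_i)$, where $g_{i+1}=\psi(g_i,b_i)$ ranges over a finite set.
\end{theorem}
\begin{proof}
(a) Put
\[
\phi(z,z)=2p_0(1-p_0)\ell-h(p_0),\qquad\phi(z,1-z)=\phi(z,z)-\ell,\qquad\delta(1-z,z)=(1-2p_0)\ell,\qquad\delta(z,z)=0.
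\]
Substitution verifies (\ref{R1}). At the unsynchronized pair, the expression in braces in (\ref{R2}) equals $(1-2p_0)\ell$ if the previous input is repeated, and $-(1-2p_1)\ell$ if it is changed. So (\ref{R2}) holds, and repeating is a maximizer. The Perron vector is constant, $\log\lambda$ is the right side of (\ref{bincap}), and $V(1-z|z)=\theta$. We use the test system (\ref{stat}). As in Theorem~\ref{thm-perron}, it suffices to construct fitting laws.

Let $\nu$ be the posterior probability of the unsynchronized pair, at which the encoder repeats its input. Let $m_0$ and $m_1$ be the probabilities of being synchronized and, respectively, repeating or changing the input. Conditions (F1) and (F3) read
\[
m_0+m_1=1-\nu,\qquad(1-p_0)\nu+p_0m_0+(1-p_1)m_1=\theta .
\]
Put $\nu^+=(\theta-p_0)/(1-2p_0)$, which lies in $[0,1/2]$ by the first condition in (\ref{bincond}). The solution is
\[
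m_0(\nu)=\frac{1-\theta-p_1+(p_1-p_0)\nu}{1-p_0-p_1},\qquad m_1(\nu)=\frac{(1-2p_0)(\nu^+-\nu)}{1-p_0-p_1},
\]
and it is nonnegative for $0\le\nu\le\nu^+$. The next posterior, according as the output repeats or changes, is
\[
F_0(\nu)=\frac{p_0\nu+p_1m_1(\nu)}{1-\theta}\qquad\text{or}\qquad F_1(\nu)=\frac{p_0m_0(\nu)}{\theta}.
\]
These maps are affine and nonnegative on $[0,\nu^+]$, with respective slopes
\[
-\frac{(1-p_0)(p_1-p_0)}{(1-\theta)(1-p_0-p_1)}\le0,\qquad\frac{p_0(p_1-p_0)}{\theta(1-p_0-p_1)}\ge0 .
\]
The first condition in (\ref{bincond}) gives $F_1(\nu^+)=p_0(1-\nu^+)/\theta\le\nu^+$. The second gives $F_0(0)\le\nu^+$. So $[0,\nu^+]$ is invariant, and it contains the initial value $\nu=0$.

(b) Since $\theta\le1/2$, the second condition follows from $3p_1+p_0-4p_0p_1\le1$. This inequality is linear in $p_0$, and it holds at $p_0=0$ and at $p_0=p_1$.

For the first condition, let $x=1-2p_0$ and $y=1-2p_1\ge1/3$. The quantity $2(\log2-h(p_0))=\sum_{k\ge1}x^{2k}/(k(2k-1))$ lies between $x^2$ and $x^2+x^4$, and similarly for $p_1$ and $y$. Hence
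\[
\ell\le\frac{x^2+x^4-y^2}{x+y+x^2-xy}\le x^2 .
\]
The last inequality is equivalent to $x^2(1-x)(1-y)\le y^2$, which holds because $\frac4{27}\cdot\frac23<\frac19$. Therefore $\theta\ge\frac12-\frac\ell4\ge\frac12-\frac{x^2}4$, and $\theta^2\ge(1-x^2)/4=p_0(1-p_0)$.

(c) In this range $\ell>0$, so repeating is the only maximizer at the unsynchronized pair. The maps $F_0,F_1$ have nonzero slopes and send $[0,\nu^+]$ into $(0,\nu^+]$. They are thus injective strict contractions.

Suppose an input of the stated form attains (\ref{bincap}). Then both sums on the right of (\ref{gap}) are $o(n)$. Choose $i$ uniformly from $\{0,\dots,n\}$, and let $\nu_i$ be the posterior probability of the unsynchronized pair. In probability, the conditional probability of being unsynchronized and changing the input tends to zero. By Pinsker's inequality, so does $\Pi_i-V(\cdot|Z_i)$. The linear equations in (a) then give, in probability,
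\[
(1-\nu_i)\,\pi(1-B_{i-1}|B_{i-1},g_i)-m_1(\nu_i)\to0,\qquad\nu_{i+1}-F_{B_i\oplus B_{i-1}}(\nu_i)\to0 .
\]
For each of the finitely many values of $\pi$, the first expression is affine in $\nu_i$ and positive at $\nu_i=1$, so it has at most one zero. Hence any weak limit of the laws of $\nu_i$ has finite support. By the second relation, this limit is invariant for the Markov chain that applies $F_0,F_1$ with probabilities $1-\theta,\theta$. Its support is then mapped into itself by both maps.

An injective strict contraction cannot map a finite set of two or more points into itself. So $F_0$ and $F_1$ have a common fixed point. The two fixed points are analytic in $(p_0,p_1)$ on the open triangle. As $p_0\to0$ with $p_1$ fixed, the fixed point of $F_1$ tends to zero, while that of $F_0$ has a positive limit. They therefore coincide only on a null set.
\end{proof}

\begin{remark}[Relation to earlier results]
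For $p_0=0$, conditions (\ref{bincond}) become $p_1\le0.3983\ldots$, and we recover the capacity found by Sharov and Roth \cite{sr} on that interval. Part (c) shows that the graph-based encoders of \cite{spp,shp} generally do not attain (\ref{bincap}), although the upper bound of those papers is tight on a two-node graph. It also shows that, in the input $\pi(a_i|a_{i-1},b^{i-1})$ of \cite{ckt}, the history $b^{i-1}$ cannot be replaced by a finite window with a time-invariant rule, even when the optimal output is first-order Markov.
\end{remark}

\section{Achievability}\label{sec-ach}
The characterizations above are operational, also for time-varying channels. Stability of the information density, which is a hypothesis in \cite{ckt}, follows here from the test system by a standard martingale argument.

\begin{theorem}[Coding theorem and strong converse]
Assume the hypotheses of Theorem~\ref{thm-ftfi} without cost, or those of Theorem~\ref{thm-perron}, \ref{thm-weak} or \ref{thm-bin}(a). For any fixed average error probability in $(0,1)$, the largest number $N_n^*$ of messages of a feedback code of length $n+1$ satisfies $\log N_n^*=C_n+O(\sqrt n)$.
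\end{theorem}
\begin{proof}
In each case $\osc v_i$ and $|\log V_i|$ are bounded uniformly in $i$ and $n$, and $v_0(s_0,z_0)-v_{n+1}=C_n+O(1)$. Put
\[
\iota_i=\log\frac{Q_i(B_i|S_i,Z_i,A_i)}{V_i(B_i|Z_i)},\qquad\iota=\sum_{i=0}^n\iota_i,\qquad Y_i=\iota_i+v_{i+1}(S_{i+1},Z_{i+1})-T_i(S_i,Z_i,A_i).
\]
Under any input, the $Y_i$ are martingale differences with uniformly bounded variance. Telescoping gives $\iota\le C_n+\sum_iY_i+O(1)$, with equality for the inputs constructed from fitting laws.

For any code with $N$ messages and any $t$, a change of measure to $\prod_iV_i$ bounds the probability of correct decoding by $\Prob\{\iota>t\}+e^t/N$.

Conversely, realize the constructed input by a random sequence of maps $b^{i-1}\mapsto a_i$, as in \cite{tm}, and draw one such sequence independently for each message. The output law is exactly $\prod_iV_i$. Threshold decoding therefore has average error probability at most $\Prob\{\iota\le t\}+Ne^{-t}$.

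Take $t=C_n+\kappa\sqrt n$ in the first bound and $t=C_n-\kappa\sqrt n$ in the second, with $\kappa$ large. Chebyshev's inequality completes the proof.
\end{proof}

For the channel of Theorem~\ref{thm-crit}(b), Fano's inequality bounds the operational capacity by $C^{FB}$. It is therefore also strictly below every $C^{(J')}$.

\section{Conclusion}
Input memory does not by itself rule out a finite-letter formula for feedback capacity. Below an explicit noise level, the optimal output is Markov and the capacity of a time-invariant channel is the logarithm of a Perron root. For $M\le L$, this level is asymptotically the one at which finite-window formulas start to fail. For unit input memory, the finite-letter formula also holds near almost every surjective memoryless channel.

Two cases are not treated here. One is weak memory of length $L\ge2$ at high noise. The other is low noise when the output reproduces an earlier input rather than the current one.

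\end{document}
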